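# Minimal error and weight condensation in threshold perceptrons at large load

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the leading large-load behaviour of the minimal error rate of a Boolean perceptron with adjustable threshold. The stability $\kappa>0$ is fixed, the inputs and outputs are independent $\pm1$ variables with fixed biases $m_{\rm i},m_{\rm o}\in(-1,1)$, and the thermodynamic limit is taken before the load $\alpha$ tends to infinity. For spherical weights we prove by matching bounds that the best perceptron improves on a constant output by
$$(1+o(1))\,\frac{\sigma_*\log\log\alpha}{8\kappa\,\alpha\sqrt{2\log\alpha}},$$
where $\sigma_*$ is an explicit function of $m_{\rm i}$. For Ising weights we confirm the replica prediction of West and Saad to leading order. Their rule that an input bias can be removed by rescaling the stability would require $\sigma_*=\sqrt{1-m_{\rm i}^2}$. For spherical weights this fails at large load for every $m_{\rm i}\ne0$, by a factor that diverges as $|m_{\rm i}|\to1$. In this regime every nearly optimal weight vector places almost all of its squared norm on a number of inputs of order $\log\alpha$.

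## 1. Introduction

The statistical mechanics of pattern storage [1, 2] asks both how many random patterns a perceptron can store and how many errors it must make beyond that number. Without a threshold, the error rate at large load $\alpha$ approaches its limit on the scale $\alpha^{-1/2}$ familiar from uniform convergence (see [3, 4]).

West and Saad [5] found, with one step of replica symmetry breaking, that a threshold changes this picture when the required stability $\kappa$ is positive. The optimal threshold diverges with the load, and the error rate $\epsilon$ tends to that of a constant output, $\epsilon^\infty=\frac12(1-|m_{\rm o}|)$. For Ising weights they derived the asymptotic form of $\epsilon^\infty-\epsilon$. For spherical weights they obtained a numerical exponent close to $-1$ and left the logarithmic corrections open. They also concluded, for both constraints, that an input bias $m_{\rm i}$ only rescales the threshold and replaces $\kappa$ by $\kappa/\sigma$, where $\sigma=\sqrt{1-m_{\rm i}^2}$.

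Here we find how small the error can be. For spherical weights, fixed $\kappa>0$ and fixed biases in $(-1,1)$, with $N\to\infty$ before $\alpha\to\infty$, we prove
$$\epsilon^\infty-\epsilon\sim\frac{\sigma_*\log\log\alpha}{8\kappa\,\alpha\sqrt{2\log\alpha}},\qquad 
\sigma_*^2=\max_{s\in\mathbb R}\int_0^1\frac{2z\,{\rm d}z}{\cosh^2(\operatorname{artanh}m_{\rm i}+sz)}.\tag{1}$$
The rescaling rule corresponds to $s=0$, which is never the maximizer for biased inputs. The perceptron does better than the rule allows by condensing its weights onto a number of inputs of order $\log\alpha$. We show that all nearly optimal solutions have this form.

The following heuristic explains (1). Suppose that the tail of the activation decays at exponential rate $\lambda$ near the threshold. A pattern is then $\mathrm e^{2\kappa\lambda}$ times less likely to cross the forbidden window of width $2\kappa$ than to enter it. Each additional stored pattern therefore costs entropy $2\kappa\lambda$. Weight vectors become effectively independent at distance $\lambda^{-1/2}$, so the sphere supplies entropy $\frac12\log\lambda$ per weight. What remains is to minimize $\lambda$ at tail probability about $1/\alpha$, and the minimum is $\sqrt{2\log\alpha}/\sigma_*$.

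Variational formulae for perceptron free energies have recently been proved for Gaussian patterns at fixed load [6, 7]. With Gaussian patterns the spherical model is rotation invariant, so it cannot favour individual inputs. Universality results such as [8, 9] transfer Gaussian predictions to other inputs when the relevant projections are asymptotically Gaussian. It is well understood that localized weight vectors violate this hypothesis. Our results show that such vectors are the optimal ones in the model of [5] with biased inputs and large load. To our knowledge, (1) is new for unbiased inputs as well.

Several earlier ideas enter the proofs. Devroye and Lugosi [10] and Keller and Klein [11] bounded the local decay rate of sums of symmetric variables up to a constant factor. We need the sharp constant for biased variables, and obtain it from a log-concavity lemma of [11]. Randomized rounding of weight vectors has been used for margin bounds, for example in [12]. Our construction reduces the problem to one resembling the random energy model [13], and follows Frieze [14] in combining a second moment with concentration.

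Section 2 defines the model and proves the bounds for both constraints. Section 3 draws the consequences for the error rates, the optimal weights and the input bias. Section 4 summarizes the results and their limitations.

## 2. Bounds on the error of the Boolean perceptron

After fixing notation in section 2.1, we study the activation of a single pattern in section 2.2. For spherical weights, section 2.3 bounds the error from below and section 2.4 gives a matching construction. The changes needed for Ising weights are in section 2.5.

### 2.1. The model

There are $p=\lfloor\alpha N\rfloor$ patterns $(\xi^\mu,\zeta^\mu)\in\{-1,1\}^N\times\{-1,1\}$, all of whose entries are independent. The inputs have mean $m=m_{\rm i}$, and $\zeta^\mu=\pm1$ with probability $\pi_\pm=\frac12(1\pm m_{\rm o})$. Throughout, $\kappa>0$ and $m,m_{\rm o}\in(-1,1)$ are fixed.

We normalize the weights to unit length, so that $w=W/\sqrt N$ in the notation of [5]. With $x_j=\xi_j-m$, the activation and the number of errors are
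$$h=w\cdot\xi-\theta=w\cdot x-\vartheta,\qquad E(w,\theta)=\#\{\mu:\zeta^\mu h^\mu<\kappa\},$$
where $\vartheta=\theta-m\sum_jw_j$ is the centred threshold. We consider three classes of weights:

- *spherical*: all unit vectors;
- *spread*: unit vectors with $\max_j|w_j|\le1/\log\alpha$;
- *Ising*: $w_j=\pm N^{-1/2}$.

Let $p_\pm$ be the number of patterns with output $\pm1$. The *gain* over a constant output is
$$G(w,\theta)=\min(p_+,p_-)-E(w,\theta).$$
Its maximum over $\theta\in\mathbb R$ and a given class of weights is $G_{\max}\ge0$. The minimal error rate $\epsilon$ equals $\epsilon^\infty-G_{\max}/p$, up to a term that vanishes in probability as $N\to\infty$.

We write
$$L=\log\alpha,\qquad \ell=\log L,\qquad\delta=1/\ell .$$
The load is always large and fixed, and $N$ is large given $\alpha$. 'With high probability' (w.h.p.) refers to $N\to\infty$. The symbol $o(1)$ refers to $\alpha\to\infty$ and is uniform in the weights, the threshold and all sufficiently large $N$. Positive constants $c,C$, and those in $O(\cdot)$, depend only on $\kappa,m,m_{\rm o}$. For an event $U$ concerning one pattern, $P(U)$ is its probability and $n(U)$ is the number of sample patterns in it.

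### 2.2. The tail of the activation

Put $a=\operatorname{artanh}m$ and $\psi(s)=\log\mathbb E\,\mathrm e^{sx_1}$. Then $\psi(0)=\psi'(0)=0$ and $\psi''(s)=\cosh^{-2}(a+s)\le1$. Define
$$D(s)=s\psi'(s)-\psi(s),\qquad \phi(s)=\frac{2D(s)}{s^2}=\int_0^1 2z\,\psi''(sz)\,{\rm d}z,\qquad \chi(s)=\frac{\psi'(s)}s,$$
with $\phi(0)=\chi(0)=\sigma^2$. Both $\phi$ and $\chi$ are continuous with values in $(0,1]$, and $\sigma_*^2=\max\phi$. The two relevant decay rates are
$$\lambda_*=\sqrt{2L}/\sigma_*,\qquad\lambda_0=\sqrt{2L}/\sigma .$$

**Lemma 1.** *The function $\phi$ vanishes at infinity and has a unique maximizer $s_*$. If $m=0$, then $s_*=0$ and $\sigma_*=1$. If $m\ne0$, then $ms_*<0$ and $\sigma_*>\sigma$.*

*Proof.* The decay at infinity and the case $m=0$ follow from the integral formula. By symmetry it remains to treat $m>0$. Then $\phi(s)<\phi(0)$ for $s>0$, and $\phi'(0)=-\frac43m\sigma^2<0$. Hence $\sigma_*>\sigma$ and every maximizer is negative.

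The function $s^3\phi'(s)/2=s^2\psi''(s)-2D(s)$ vanishes at $0$ and has derivative $s^2\psi'''(s)$. This derivative is negative on $(-a,0)$ and positive on $(-\infty,-a)$. So $\phi'$ has at most one negative zero. ∎

Now let $S=v\cdot x$ with $|v|\le1$, and let $F(u)=P(S>u)$. For $\lambda\ge0$, tilt the law of $S$ by $\mathrm e^{\lambda S}$. The tilted mean $M$ and the rate $I=\lambda M-\log\mathbb E\,\mathrm e^{\lambda S}$ are
$$M(\lambda)=\lambda\sum_jv_j^2\chi(\lambda v_j),\qquad I(\lambda)=\frac{\lambda^2}2\sum_jv_j^2\phi(\lambda v_j)\le\frac{\sigma_*^2\lambda^2}2.\tag{2}$$
The tilted variance is $M'(\lambda)\in[0,1]$. Thus $|S-M|<2$ has tilted probability at least $3/4$. Undoing the tilt gives the first of the following bounds, and the second is Chernoff's:
$$F(M-2)\ge \mathrm e^{-I-2\lambda-1},\qquad F(u)\le \mathrm e^{-I-\lambda(u-M)}.\tag{3}$$

We use lemma 1.13 of Keller and Klein [11]. It states that if $F$ is the tail function of a sum of independent variables, each with range of length at most $2\delta$, then
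$$F(z_1)F(z_3)\le F(z_2)F(z_1+z_3-z_2-2\delta)\qquad(z_1\le z_2\le z_3).\tag{4}$$

**Lemma 2.** *Suppose that $\max_j|v_j|\le\delta$, $r>0$ and $F(u+r+2\delta)>0$. Put*
$$\Lambda=\frac1r\log\frac{F(u)}{F(u+r+2\delta)}.$$
*Then*
$$F(u-z)\le F(u)\,\mathrm e^{\Lambda(z+r)}\qquad(z\ge0).\tag{5}$$
*Moreover, for $\lambda>\Lambda$ and $\Delta=[(4+r)\lambda+1]/(\lambda-\Lambda)$,*
$$u\le M(\lambda)+\Delta,\qquad-\log F(u)\le I(\lambda)+1+(4+r+\Delta)\lambda.\tag{6}$$

*Proof.* Take $z_2=u$ and $z_3=u+r+2\delta$ in (4). This gives $F(z_1)\le \mathrm e^{\Lambda r}F(z_1+r)$ for all $z_1\le u$. Iteration and monotonicity give (5).

If $u\le M-2$, then (6) follows from the first bound in (3). Otherwise (3) and (5) give
$$\mathrm e^{-I-2\lambda-1}\le F(u)\,\mathrm e^{\Lambda(u-M+2+r)}.$$
Inserting the second bound in (3) yields $(\lambda-\Lambda)(u-M)\le(4+r)\lambda+1$, that is, $u-M\le\Delta$. Using this in the last display proves the other inequality in (6). ∎

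The next lemma says that small weights cannot leave the forbidden window nearly empty unless the whole tail is small.

**Lemma 3.** *If $\max_j|v_j|<\kappa/6$ and $t\ge0$, then $F(t-\kappa)\le C\,P(|S-t|<\kappa)$.*

*Proof.* Let $R$ equal $0$ up to $t+\kappa/3$, equal $1$ from $t+2\kappa/3$ on, and be linear in between. Resampling $x_j$ changes $R(S)$ by at most $6|v_j|/\kappa$, and changes it only if $t<S<t+\kappa$. By the Efron–Stein inequality,
$$P(S\le\kappa/3)\,P(S\ge t+\kappa)\le\operatorname{Var}R(S)\le18\kappa^{-2}P(|S-t|<\kappa).$$
Cantelli's inequality bounds the first factor below by $\kappa^2/(9+\kappa^2)$. Finally, $F(t-\kappa)=P(S\ge t+\kappa)+P(|S-t|<\kappa)$. ∎

### 2.3. Lower bound on the error of the spherical perceptron

*2.3.1. Reduction to a rare event.* Given $(w,\theta)$, let $J=\{j:|w_j|>\delta\}$, so that $|J|\le\ell^2$. Let $v$ be $w$ with the coordinates in $J$ set to zero. The values of the inputs in $J$ divide the cube into *cells* $y$, each of probability $P(y)\ge \mathrm e^{-C\ell^2}$. In cell $y$,
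$$h=v\cdot x-\vartheta_y,\qquad |\vartheta_y-\vartheta|\le2\ell .$$

Put $f_y=\operatorname{sgn}\vartheta_y$, with $\operatorname{sgn}0=1$, and $S_y=f_y\,v\cdot x$. Let $F_y,M_y,I_y$ be the functions of section 2.2 for $S_y$. Define
$$u_y=|\vartheta_y|-\kappa,\qquad d_y=|\vartheta_y|+\kappa-2\delta,\qquad r=2\kappa-4\delta,$$
$$\Lambda_y=\frac1r\log\frac{F_y(u_y)}{F_y(d_y)},\qquad\Lambda=\min_y\Lambda_y,$$
with $\Lambda_y=\infty$ if $F_y(d_y)=0$. If $\Lambda_y\le2\lambda_0$, then lemma 2 with $\lambda=\Lambda_y+L^{1/4}$ gives
$$u_y\le M_y(\lambda)+O(L^{1/4}),\qquad-\log F_y(u_y)\le I_y(\lambda)+O(L^{3/4}).\tag{7}$$

Call a function from the cube to $\{-1,0,1\}$ a *gate* if it depends on at most $\ell^2$ inputs. At fixed $\alpha$ the number of gates is polynomial in $N$. Let $f$ be the gate equal to $f_y$ on cell $y$, so that $fh=S_y-|\vartheta_y|$ there. Set
$$A=\{fh\ge\kappa\},\qquad B=\{fh>-\kappa\}.$$
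Then $P(B)=\sum_yP(y)F_y(u_y)$ and $P(A)\le\sum_yP(y)F_y(d_y)$. Hence
$$P(A)\le \mathrm e^{-r\Lambda}P(B),\qquad F_y(u_y)\le \mathrm e^{C\ell^2}P(B).\tag{8}$$

**Proposition 1.** *W.h.p. every unit vector $w$ and threshold $\theta$ with $G(w,\theta)\ge0$ satisfy*
$$G\le n(A)+2N^{2/3},\qquad P(B)\le CL/\alpha,\qquad\Lambda\ge(1-o(1))\lambda_*.$$
*If $w$ is spread, then also $\Lambda\ge(1-o(1))\lambda_0$.*

*Proof.* A pattern with $\zeta=f$ is stored exactly when it lies in $A$. A pattern with $\zeta=-f$ is stored exactly when it lies outside $B$. With $B'=B\cap\{\zeta=-f\}$, the number of stored patterns therefore satisfies
$$\max(p_+,p_-)+G\le n(\zeta=-f)+n(A)-n(B').$$
Let $\bar\pi=\max(\pi_+,\pi_-)$. By Hoeffding's inequality, w.h.p. $\max(p_+,p_-)\ge\bar\pi p-N^{2/3}$, and $n(\zeta=-f)\le\bar\pi p+N^{2/3}$ for all gates simultaneously. Thus
$$G\le n(A)-n(B')+2N^{2/3}.\tag{9}$$

For a fixed gate, each of $A$, $B'$ and $\{\zeta h\ge\kappa\}$ is a half-space in $N+1$ fixed features, intersected with a fixed set. By Sauer's lemma, the class of all these events, over all gates, has at most $\mathrm e^{CNL}$ traces on $2p$ points. For such a class the relative Vapnik–Chervonenkis inequalities [15, theorem 5.1] give, w.h.p. and for all its members $U$,
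$$|n(U)-pP(U)|\le C\sqrt{NL\,pP(U)}+CNL.\tag{10}$$

Since $\zeta$ is independent of $\xi$,
$$P(\zeta h\ge\kappa)\le\bar\pi\,[1-P(|h|<\kappa)].$$
So $G\ge0$ and (10) force $P(|h|<\kappa)\le C\sqrt{L/\alpha}$. Lemma 3, applied in each cell, gives $P(B)\le C\sqrt{L/\alpha}$. By (8), $-\log F_y(u_y)\ge L/3$ in every cell. Equations (7) and (2) then give $\Lambda\ge c\sqrt L$, and so $P(A)=o(1)P(B)$.

On the other hand, $P(B')\ge\min(\pi_+,\pi_-)P(B)$. Equations (9) and (10) now imply
$$0\le G\le2pP(A)-\tfrac12pP(B')+CNL\le-c\,pP(B)+CNL .$$
This proves $P(B)\le CL/\alpha$. Using (8) again,
$$-\log F_y(u_y)\ge L-O(\ell^2)\quad\text{in every cell}.\tag{11}$$

If $\Lambda>2\lambda_0$, both claims about $\Lambda$ hold, because $\lambda_0\ge\lambda_*$. Otherwise apply (7) in a minimizing cell. With (11) and (2) it gives
$$L-O(L^{3/4})\le I_y(\lambda)\le\sigma_*^2\lambda^2/2,\qquad\lambda=\Lambda+L^{1/4},\tag{12}$$
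so $\Lambda\ge(1-o(1))\lambda_*$. For spread weights all $\lambda v_j$ are $o(1)$, and $\sigma_*^2$ can be replaced by $\sigma^2+o(1)$ in (12). ∎

*2.3.2. Counting the stored patterns.* Let $\mathcal F$ be a deterministic family of non-empty subsets of the cube. W.h.p. all $U\in\mathcal F$ satisfy
$$n(U)\log\frac{\delta}{\alpha P(U)}\le\log|\mathcal F|+2\delta N.\tag{13}$$
Indeed, call the logarithm on the left $z$. If $z>0$, then $\mathbb E\,\mathrm e^{zn(U)}\le\exp(pP(U)\mathrm e^z)\le \mathrm e^{\delta N}$, and Markov's inequality and a union bound apply. If $z\le0$ there is nothing to prove.

**Lemma 4.** *Fix $0<\rho\le L^{-1/4}$. For a unit vector $w$, a threshold $\theta$ and a gate $f\not\equiv0$, put*
$$Q=\mathbb E\left[\mathbf 1_{f\ne0}\exp\left(-\frac{(\kappa-\delta-fh)_+^2}{4\rho^2}\right)\right].$$
*W.h.p., simultaneously for all $w,\theta,f$,*
$$n(fh\ge\kappa)\,\log\frac{\delta}{3\alpha Q}\le(1+o(1))\,N\log\frac1\rho .$$

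*Proof.* We may assume that both factors on the left are positive. Round each coordinate of $(w,\vartheta)$, independently and without bias, to a neighbouring multiple of $\rho/\sqrt N$. Call the result $(w',\vartheta')$ and its activation $h'$. Since $|x_j|\le2$, Hoeffding's inequality shows that, for each fixed input and each choice of sign, $\pm(h'-h)\ge z\ge0$ has probability at most $\mathrm e^{-z^2/4\rho^2}$.

Let $U=\{fh'\ge\kappa-\delta\}$. Averaged over the rounding, $P(U)$ is at most $Q$. Each sample pattern with $fh\ge\kappa$ falls outside $U$ with probability at most $\mathrm e^{-\delta^2/4\rho^2}=o(1)$. By Markov's inequality, used twice, some rounding satisfies both
$$P(U)\le3Q\qquad\text{and}\qquad n(U)\ge(1-o(1))\,n(fh\ge\kappa).$$

It remains to count the possible sets $U$. Cubes of side $\rho/\sqrt N$ centred at the possible $w'$ have disjoint interiors and lie in the ball of radius 3. That ball has volume at most $(3\sqrt{2\pi \mathrm e/N})^N$, so there are at most $(13/\rho)^N$ vectors $w'$. Since $|w'\cdot x|\le4\sqrt N$, the choices of $\vartheta'$ and $f$ produce only polynomially many sets for each $w'$. Now apply (13) to this family. ∎

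**Proposition 2.** *W.h.p. every unit vector $w$ and threshold $\theta$ with $G(w,\theta)\ge0$ satisfy*
$$\frac GN\le(1+o(1))\frac{\ell}{8\kappa\Lambda}+\frac C{\sqrt L}.$$

*Proof.* Call a cell *fast* if $\Lambda_y>\ell\sqrt L$ and *slow* otherwise. We apply lemma 4 to the gate $f$ of section 2.3.1, restricted in turn to each kind of cell that occurs and set to zero elsewhere. Cell $y$ contributes to $Q$ the amount $P(y)Q_y$, where
$$Q_y=\mathbb E\exp[-(d_y+\delta-S_y)_+^2/4\rho^2].$$

For the fast cells take $\rho=1/L$. Then $Q_y\le F_y(d_y)+\mathrm e^{-L^2/4\ell^2}$, and proposition 1 gives $\alpha Q\le \mathrm e^{-\kappa\ell\sqrt L}$. These cells contribute at most $CN/\sqrt L$ to $n(A)$.

For the slow cells take $\rho=L^{-1/4}/(2\ell^2)$ and put $\beta=\delta/4\rho^2=\ell^3\sqrt L$. On $\{S_y\le d_y\}$ the exponential in $Q_y$ is at most $\mathrm e^{-\beta(d_y+\delta-S_y)}$. Using $d_y\ge u_y$ and (5),
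$$\begin{aligned}Q_y&\le F_y(d_y)+\mathrm e^{-\beta\delta}\int_0^\infty\beta \mathrm e^{-\beta z}F_y(u_y-z)\,{\rm d}z\\&\le F_y(d_y)\left[1+\frac{\beta}{\beta-\Lambda_y}\,\mathrm e^{2r\Lambda_y-\ell^2\sqrt L}\right]\le2F_y(d_y).\end{aligned}$$
Hence $\alpha Q\le CL\,\mathrm e^{-r\Lambda}$. Since $\Lambda\ge c\sqrt L$, this gives $\log(\delta/3\alpha Q)\ge(1-o(1))2\kappa\Lambda$. Also $\log(1/\rho)=(1+o(1))\ell/4$. The slow cells therefore contribute at most $(1+o(1))N\ell/(8\kappa\Lambda)$ to $n(A)$. The first bound of proposition 1 completes the proof. ∎

### 2.4. A matching construction

**Proposition 3.** *W.h.p. $G_{\max}/N\ge(1-o(1))\ell/(8\kappa\lambda_*)$ for spherical weights. For spread weights the same holds with $\lambda_0$ in place of $\lambda_*$.*

The proof occupies the next three subsections. Changing the signs of $w$, $\theta$ and all outputs preserves $E$, so we may assume $\pi_+\le\pi_-$. Then w.h.p., for all $w$ and $\vartheta=t-\kappa$,
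$$G\ge n(\zeta=1,\ w\cdot x\ge t)-n(\zeta=-1,\ w\cdot x>t-2\kappa)-N^{2/3}.\tag{14}$$

*2.4.1. The candidate weights.* For spherical weights with $m\neq0$, put $\tau^2=(1-\delta)\sigma_*^2+\delta\sigma^2$. In the other cases put $\tau=\sigma$. Let $\lambda$ be the positive root of
$$\tau^2\lambda^2/2=L+2\kappa\lambda+\ell .$$
Thus $\lambda\sim\lambda_*$ for spherical weights and $\lambda\sim\lambda_0$ for spread weights. Let $K=\lfloor(1-\delta)\lambda^2/s_*^2\rfloor$ in the first case and $K=0$ in the others. The candidates are the unit vectors
$$w=\Big(\underbrace{s_*/\lambda,\dots,s_*/\lambda}_{K},\ b\,\omega\Big),\qquad b^2=1-Ks_*^2/\lambda^2\ge\delta .$$
Here $\omega$ runs through a set of unit vectors in $\mathbb R^{N-K}$ that have $\max_j|\omega_j|\le N^{-1/4}$ and mutual distances at least $\rho=\ell/\sqrt\lambda$.

The coordinate condition holds on at least half of the sphere, and a cap of Euclidean radius $\rho$ has normalized measure at most $\rho^{N-K-1}$. A greedy choice therefore supplies a set $\mathcal W$ of at least $\mathrm e^{\gamma N}$ candidates, where
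$$\gamma=\log(1/\rho)-1=(1+o(1))\,\ell/4 .$$

Set $t=Ks_*\psi'(s_*)/\lambda+\lambda b^2\sigma^2$. We claim that, for distinct $w,w'\in\mathcal W$,
$$\alpha P(w\cdot x>t-2\kappa)\le C/L,\tag{15a}$$
$$\alpha P(w\cdot x\ge t,\ w'\cdot x\ge t)\le \mathrm e^{-\sigma^2\ell\lambda/8},\tag{15b}$$
$$\alpha P(w\cdot x\ge t)\ge L^{-C}\mathrm e^{-2\kappa\lambda}.\tag{15c}$$

As $N\to\infty$, Taylor expansion of $\psi$ gives $\mathbb E\,\mathrm e^{\lambda(w\cdot x-t)}\to \mathrm e^{-I_0}$ uniformly in $w$, where
$$I_0=KD(s_*)+\lambda^2b^2\sigma^2/2=L+2\kappa\lambda+\ell+O(1).$$
Chernoff's bound gives (15a). For (15b), apply Chernoff's bound to $(w+w')\cdot x/2$. Since $|(\omega+\omega')/2|^2\le1-\rho^2/4$, the exponent improves by at least $\lambda^2b^2\sigma^2\rho^2/8\ge\sigma^2\ell\lambda/8$.

For (15c), let $Y$ be the contribution of the first $K$ inputs and let $Z$ be an independent standard Gaussian. By the Berry–Esseen theorem, $P(w\cdot x\ge t)\to P(Y+b\sigma Z\ge t)$ uniformly in $w$. After tilting by $\lambda$, the variable $Y+b\sigma Z-t$ is the sum of a centred variable of variance at most 1 and an independent centred Gaussian of variance $b^2\sigma^2\ge\sigma^2/\ell$. The first summand lies in $[-2,2]$ with probability at least $3/4$. The density of the second is at least $L^{-C}$ on $[-3,3]$. The sum therefore lies in $[0,1/\lambda]$ with tilted probability at least $L^{-C}$, after enlarging $C$. Undoing the tilt costs a factor no smaller than $\mathrm e^{-I_0-1}$, which gives (15c).

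*2.4.2. The second moment.* Let $n_w$ count the patterns with $\zeta=1$ and $w\cdot x\ge t$, and put
$$k=\lfloor(1-\delta)\gamma N/(2\kappa\lambda)\rfloor\le N .$$
Temporarily let the number of patterns be Poisson with mean $p/2$. Then $n_w$ is Poisson, with a mean $\nu_w$ between $NL^{-C}\mathrm e^{-2\kappa\lambda}$ and $CN/L$. Consequently
$$\Pr(n_w=k)\ge \mathrm e^{-\nu_w}(\nu_w/N)^k\ge\exp[-CN/L-k(2\kappa\lambda+C\ell)]\ge \mathrm e^{-\gamma N}.$$

For $w\ne w'$, the number of patterns counted by both $n_w$ and $n_{w'}$ is Poisson with mean $\nu\le N\mathrm e^{-\sigma^2\ell\lambda/8}$. Summing over its value $j$,
$$\begin{aligned}\frac{\Pr(n_w=n_{w'}=k)}{\Pr(n_w=k)\Pr(n_{w'}=k)}&=\mathrm e^{\nu}\sum_{j=0}^k\frac{k!^2}{j!\,(k-j)!^2}\,\frac{\nu^j[(\nu_w-\nu)(\nu_{w'}-\nu)]^{k-j}}{(\nu_w\nu_{w'})^k}\\&\le\exp\Big(\nu+\frac{k^2\nu}{\nu_w\nu_{w'}}\Big)\le \mathrm e^{N/L}.\end{aligned}$$
The variable $X=\sum_w\mathbf 1_{n_w=k}/\Pr(n_w=k)$ thus has mean $|\mathcal W|$ and second moment at most $2|\mathcal W|^2\mathrm e^{N/L}$. It is positive with probability at least $\frac12\mathrm e^{-N/L}$.

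The Poisson number of patterns exceeds $p$ with probability at most $\mathrm e^{-p/6}$. Hence, with exactly $p$ patterns, $n_{\max}=\max_wn_w$ satisfies
$$\Pr(n_{\max}\ge k)\ge\tfrac13\mathrm e^{-N/L}.\tag{16}$$

*2.4.3. Concentration.* Changing one pattern changes $n_{\max}$ by at most 1, and the event $n_{\max}\ge j$ can always be certified by $j$ patterns. For a function of independent variables with these two properties, Talagrand's inequality [16, theorem 7.7.1] states that
$$\Pr(n_{\max}\le k-z\sqrt k)\,\Pr(n_{\max}\ge k)\le \mathrm e^{-z^2/4}\qquad(z\ge0).$$
Take $z=\delta\sqrt k$. Since $\delta^2k\ge cN/(\ell^2\sqrt L)$, which is much larger than $N/L$, equation (16) gives $n_{\max}\ge(1-\delta)k$ w.h.p.

Choose a maximizing $w$ by a fixed tie-breaking rule. Given the outputs, this choice is independent of the inputs of the patterns with $\zeta=-1$. By (15a) and the law of large numbers, the second count in (14) is w.h.p. at most $CN/L$. Therefore
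$$G_{\max}/N\ge(1-o(1))\,\gamma/(2\kappa\lambda),\tag{17}$$
which proves proposition 3. ∎

### 2.5. Ising perceptron

**Proposition 4.** *For Ising weights, w.h.p. $G_{\max}/N=(1+o(1))\log2/(2\kappa\lambda_0)$.*

*Proof.* For large $N$, Ising weights are spread and there is a single cell. If $G\ge0$, proposition 1 and (8) give $\alpha P(A)\le\exp[-(1-o(1))2\kappa\lambda_0]$. Since $w\cdot\xi$ takes $N+1$ values, there are at most $2^{N+1}(N+2)$ possible sets $A$. Applying (13) directly to these sets gives the upper bound on the gain.

For the construction take $K=0$ and $\tau=\sigma$. Let $\mathcal W$ be a maximal set of Ising vectors with mutual Hamming distances at least $\rho^2N/4$, so that their Euclidean distances are at least $\rho=\ell/\sqrt\lambda$. The Gilbert–Varshamov bound allows $\gamma=\log2-o(1)$. The proof of (17) applies without change. ∎

## 3. Discussion

We first collect the error rates. We then describe the optimal spherical weights, and finally return to the rescaling of the input bias.

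### 3.1. Error rates at large load

Propositions 1–4 together prove the following.

**Theorem 1.** *Fix $\kappa>0$ and $m_{\rm i},m_{\rm o}\in(-1,1)$. For every $\eta>0$ there is an $\alpha_0$ such that, for each fixed $\alpha\ge\alpha_0$, with probability tending to one as $N\to\infty$,*
$$(1-\eta)\,g\le\alpha(\epsilon^\infty-\epsilon)\le(1+\eta)\,g,$$
*where*
$$g=\frac1{2\kappa\sqrt{2\log\alpha}}\times\begin{cases}\frac14\sigma_*\log\log\alpha&\text{for spherical weights,}\\[2pt] \frac14\sigma\log\log\alpha&\text{for spread weights,}\\[2pt] \sigma\log2&\text{for Ising weights.}\end{cases}$$
*The same bounds hold for $G_{\max}/N$.*

The last line is the leading order of equations (41), (43) and (49) of [5], with their rescaled stability. The first line identifies the logarithmic corrections left open there. Real weights outperform binary ones by a factor of order $\log\log\alpha$ in the gain. The output bias affects $\epsilon^\infty$ but not the leading correction.

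### 3.2. Weights and threshold of the spherical perceptron

The form of the candidates in section 2.4 is forced on every nearly optimal solution.

**Theorem 2.** *Consider spherical weights under the assumptions of theorem 1. For every $\eta>0$ there are $\eta'>0$ and $\alpha_0$ such that, for each fixed $\alpha\ge\alpha_0$, w.h.p. every $(w,\theta)$ with $G\ge(1-\eta')G_{\max}$ satisfies*
$$\sum_jw_j^2\,\mathbf 1\{|\lambda_*w_j\operatorname{sgn}\vartheta-s_*|\le\eta\}\ge1-\eta,\qquad\left|\frac{|\vartheta|}{\lambda_*}-\chi(s_*)\right|\le\eta .$$

*Proof.* Write $o'(1)$ for a quantity that tends to zero, uniformly over these solutions, when $\alpha\to\infty$ and then $\eta'\to0$. Theorem 1 and propositions 1 and 2 give $\Lambda=(1+o'(1))\lambda_*$.

Take a minimizing cell $y$ and $\lambda=\Lambda+L^{1/4}$. By (12) and (2),
$$\sum_jv_j^2\,\phi(\lambda f_yv_j)\ge\sigma_*^2-o'(1).$$
Consider the measure that gives mass $v_j^2$ to the point $\lambda f_yv_j$. Its total mass is at most 1, so by lemma 1 it converges weakly to the unit mass at $s_*$. The same holds with $\lambda_*$ in place of $\lambda$. This proves the first claim, provided that $f_y=\operatorname{sgn}\vartheta$.

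Since $\chi$ is bounded and continuous, (2) also gives $M_y(\lambda)=(\chi(s_*)+o'(1))\lambda_*$. By (7), $u_y\le M_y(\lambda)+O(L^{1/4})$.

For the reverse inequality put $\lambda_-=\lambda_*-L^{1/4}$. Then $I_y(\lambda_-)\le L-cL^{3/4}$ by (2). Equations (3) and (11) show that $F_y(M_y(\lambda_-)-2)>F_y(u_y)$. Since $M_y$ is 1-Lipschitz,
$$u_y>M_y(\lambda_-)-2\ge M_y(\lambda)-o'(1)\lambda_* .$$
Hence $f_y\vartheta=u_y+O(\ell)=(\chi(s_*)+o'(1))\lambda_*$. As $\chi(s_*)>0$, this gives both $f_y=\operatorname{sgn}\vartheta$ and the second claim. ∎

For unbiased inputs the theorem gives $|\theta|\sim\sqrt{2\log\alpha}$. For biased inputs and small $\eta$, it says that
$$(1+O(\eta))\,\frac{\lambda_*^2}{s_*^2}=(1+O(\eta))\,\frac{\log\alpha}{D(s_*)}$$
weights, of equal sign and nearly equal size, carry all but $\eta$ of the squared norm. Their number stays bounded as $N\to\infty$. In the construction, these few weights make the tail decay as slowly as possible, while the remaining weights, of small total norm, supply the entropy.

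### 3.3. Non-zero input bias

Write $\epsilon(\alpha,\kappa,m_{\rm i})$ for the minimal spherical error rate at a given output bias. The rescaling rule of [5] asserts that it equals $\epsilon(\alpha,\kappa/\sigma,0)$ in the thermodynamic limit. Applying theorem 1 to both models, and using lemma 1, gives the following.

**Corollary.** *Fix $\kappa>0$, $0<|m_{\rm i}|<1$ and $|m_{\rm o}|<1$. For every sufficiently large fixed $\alpha$, w.h.p.*
$$\frac{\epsilon^\infty-\epsilon(\alpha,\kappa,m_{\rm i})}{\epsilon^\infty-\epsilon(\alpha,\kappa/\sigma,0)}=\frac{\sigma_*}{\sigma}+o(1),\qquad\text{where }\ \frac{\sigma_*}{\sigma}>1 .$$
*In particular, at each such load the two error rates differ by an amount that does not vanish as $N\to\infty$.*

The ratio is unbounded in the input bias. Since $D(-2a)=2am$,
$$\frac{\sigma_*^2}{\sigma^2}\ge\frac{\phi(-2a)}{\sigma^2}=\frac{m}{(1-m^2)\operatorname{artanh}m}\longrightarrow\infty\qquad(|m|\to1).$$
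For weak bias the maximizer tends to zero, and
$$\phi(s)=1-\tfrac19a^2-\tfrac12\left(s+\tfrac43a\right)^2+O(a^4+s^4).$$
Thus $\sigma_*^2=1-m^2/9+O(m^4)$ as $m\to0$, whereas $\sigma^2=1-m^2$. A weak input bias therefore reduces the leading gain by only one ninth of the predicted amount. Table 1 gives some rounded values.

**Table 1.** The predicted and the true constants.

| $m_{\rm i}$ | $\sigma$ | $\sigma_*$ | $\sigma_*/\sigma$ |
|---|---|---|---|
| 0.5 | 0.866 | 0.984 | 1.14 |
| 0.9 | 0.436 | 0.914 | 2.10 |
| 0.99 | 0.141 | 0.819 | 5.81 |

The discrepancy enters before any replica ansatz is chosen. The average leading to equation (10) of [5] retains only the first two cumulants of the inputs, which presupposes that every $W_j/\sqrt N$ is small. For spread weights, theorem 1 does confirm the rescaling to leading order. By theorem 2, however, the optimal weights for biased inputs have components $W_j$ of order $\sqrt{N/\log\alpha}$.

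## 4. Summary and conclusions

For fixed positive stability and fixed biases in $(-1,1)$, we have determined the leading large-load correction to the minimal error of the threshold perceptron. For Ising weights the replica prediction of [5] cannot be improved at this order. For spherical weights the correction contains an additional factor $\log\log\alpha$. With biased inputs it is also larger, by the factor $\sigma_*/\sigma$, than a rescaling of the stability would give. No choice of weights and threshold does better to leading order, and attaining this factor requires condensation onto a number of inputs of order $\log\alpha$.

The results are asymptotic. Our error terms decay very slowly, so the formulae should not be read as numerical approximations at moderate load. We have not located the load at which condensation begins, nor decided whether a one-step replica solution is exact at any finite load. The case $\kappa=0$ is not covered, since the window on which the argument rests then disappears.
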